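# The value of the relaxation parameter in the relaxed Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Lasso connects the Lasso to its least-squares refit through a relaxation parameter. We ask how much the interior values of this parameter can gain over the better of the two endpoints. For a bounded signal-to-noise ratio, and up to logarithmic factors, they can square the rate of convergence and can do no more. There are Gaussian designs with two relevant variables on which the relaxed Lasso has prediction loss of order $n^{-1}$, while both endpoints have loss at least of order $n^{-1/2}/\log n$ under every penalty. A converse square-root inequality holds for every fixed design. The simplified relaxed Lasso in common use, which averages the two endpoints, behaves differently. Its largest possible gain is exactly of order $\log p$, and it can be inconsistent when the original estimator converges at the parametric rate.

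*Keywords:* Lasso; Relaxed Lasso; Least-squares refitting; Correlated design; Rate of convergence

## 1. Introduction

The relaxed Lasso of Meinshausen (2007) selects variables with the Lasso (Tibshirani, 1996) at a penalty $\lambda$, and estimates their coefficients with a second Lasso at the penalty $\phi\lambda$. The endpoint $\phi=1$ is the Lasso itself. The endpoint $\phi=0$ is the Lars–OLS hybrid of Efron et al. (2004), called the hybrid below. The new estimators are thus those with $0<\phi<1$. Yet the fast rate in Theorem 6 of Meinshausen (2007) is obtained with $\phi=0$, and the case for interior values is made by simulation. It is natural to ask whether they can improve a rate of convergence, and by how much.

Later work mainly compares refitted estimators with the Lasso. Belloni and Chernozhukov (2013) obtained rates for the hybrid under restricted and sparse eigenvalue conditions, and Lederer (2013) showed that least-squares refitting can also be harmful. Chzhen et al. (2019) drew attention to sign changes and proved oracle inequalities for sign-preserving refits. Liu (2026) bounded the expected improvement over the Lasso for a class of quadratic corrections. Correlated designs on which the Lasso is slow for every penalty were given by Dalalyan et al. (2017) and Zhang et al. (2017). We know of no earlier result that separates the rate of the relaxed Lasso from those of both endpoints, or that limits such a separation for general designs.

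The question also bears on practice. Hastie et al. (2017) replaced the second Lasso by a weighted average of the two endpoints. This simplified estimator was the overall winner of their simulation study, and it is the version implemented in glmnet (Tay et al., 2023).

We answer the question for both versions. The original estimator can square the rate of the endpoints. Conversely, with no condition on the design, the optimally tuned hybrid attains the square root of the rate of the relaxed Lasso, up to a logarithmic factor. For the simplified estimator, the largest gain is of order $\log p$. The two versions can therefore have different polynomial rates of convergence.

## 2. Two versions of the relaxed Lasso

Let $Y\in\mathbb R^n$ be the response and $X$ an $n\times p$ matrix with columns $X_k$, where $p\ge2$. The Euclidean norm is written $\|\cdot\|$. For $\lambda>0$, the Lasso estimator and its selected set are

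$$\hat\beta^\lambda\in\arg\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\|b\|_1,\qquad \mathcal M_\lambda=\{k:\hat\beta^\lambda_k\ne0\}.$$

There is always a solution whose selected columns are linearly independent (see Tibshirani, 2013). If the solution is not unique, we use any measurable choice of this kind. The value $\lambda=\infty$ gives the empty model.

**Definition 1.** For $\phi\in[0,1]$, the *relaxed Lasso* is

$$\hat\beta^{\lambda,\phi}=\arg\min_{b:\ \mathrm{supp}(b)\subseteq\mathcal M_\lambda}\ \tfrac12\|Y-Xb\|^2+\phi\lambda\|b\|_1, \tag{1}$$

and the *simplified relaxed Lasso* is $\tilde\beta^{\lambda,\phi}=\phi\,\hat\beta^{\lambda,1}+(1-\phi)\,\hat\beta^{\lambda,0}$.

The two families have the same endpoints. Averaging the optimality conditions of the endpoints gives

$$X_k^{\mathrm T}(Y-X\tilde\beta^{\lambda,\phi})=\phi\lambda\,\mathrm{sign}(\hat\beta_k^\lambda),\qquad k\in\mathcal M_\lambda. \tag{2}$$

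If no coefficient of $\tilde\beta^{\lambda,\phi}$ has changed sign relative to $\hat\beta^\lambda$, then (2) is the optimality condition for (1), and the two estimators agree. The refined algorithm of Meinshausen (2007) tests for a sign change and solves (1) afresh when it finds one. The simplified estimator amounts to omitting this test.

## 3. Rates of convergence

### 3.1. Setting

We observe $Y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. Other noise levels follow by scaling. In all examples $\mu=X\beta$, but the general inequalities hold for every $\mu\in\mathbb R^n$. Except in Theorem 3, the design is fixed and the losses are

$$L(\lambda,\phi)=n^{-1}\|X\hat\beta^{\lambda,\phi}-\mu\|^2,\qquad \tilde L(\lambda,\phi)=n^{-1}\|X\tilde\beta^{\lambda,\phi}-\mu\|^2 .$$

The signal-to-noise ratio $\eta=\|\mu\|^2/n$ is also the loss of the empty model. A design is *standardised* if $\|X_k\|^2=n$ for all $k$. The letters $c$, $C$ and $N_0$ denote positive absolute constants, whose values may change.

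**Definition 2.** A *tuning rule of size $G$* is a random pair $(\hat\lambda,\hat\phi)$ taking values in a fixed set of $G$ points of $(0,\infty)\times[0,1]$. Its dependence on $Y$ is arbitrary.

Deterministic parameters correspond to $G=1$. Cross-validation over a fixed grid is a tuning rule, and so is the oracle that minimises the loss over the grid.

### 3.2. Fast rates with intermediate relaxation

We begin with a Gaussian random design and out-of-sample loss, as in Meinshausen (2007). The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\varepsilon$. In the next theorem, $L$ and $\tilde L$ denote $(b-\beta)^{\mathrm T}\Sigma(b-\beta)$ at the respective estimator $b$.

**Theorem 3.** *There are a constant $\beta_0>0$, non-singular correlation matrices $\Sigma=\Sigma_n$ and deterministic $(\lambda_n,\phi_n)$ such that, for $\beta=(\beta_0,\beta_0,0,\dots,0)$ and $n\to\infty$,*

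$$L(\lambda_n,\phi_n)=O_p(n^{-1}),\qquad P\Big(\inf_{\lambda,\phi}\tilde L(\lambda,\phi)\ge\frac{c}{\sqrt n\,\log n}\Big)\to1 .$$

The infimum runs over all $\lambda>0$ and $\phi\in[0,1]$. The lower bound thus covers the Lasso, the hybrid and the simplified estimator, however they are tuned. For fixed designs there is a whole family of such separations.

**Theorem 4.** *Let $N\ge N_0$, $k\ge1$ and $n\ge k(2N+3)$ be integers, and let $160N\log N\le a\le N^{3/2}$. There are a standardised design with $p=k(2N+2)$ linearly independent columns and a vector $\beta$ with $2k$ non-zero entries such that $\eta=2ka^2/n$ and*

$$E\,L(\lambda_0,\phi_0)\le\frac{Ck}{n},\qquad E\inf_{\lambda,\phi}\tilde L(\lambda,\phi)\ge\frac{ckN}{n}.$$

*Here $\lambda_0$ is deterministic and $\phi_0=1/(32N\log N)$.*

Two cases are of particular interest. For $\gamma\in(0,1]$, take $k=\lceil n^{1-\gamma}\rceil$, $a=\sqrt{n/(2k)}$ and $N=\lfloor a/(160\log a)\rfloor$. For large $n$, we then have $\eta=1$, $p\le n$ and

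$$E\,L(\lambda_0,\phi_0)\le Cn^{-\gamma},\qquad E\inf_{\lambda,\phi}\tilde L(\lambda,\phi)\ge\frac{c\,n^{-\gamma/2}}{\log n}. \tag{3}$$

If $\eta$ is allowed to grow, take instead $k=1$ and $N=\lfloor(n-3)/2\rfloor$. The relaxed Lasso then has risk $O(n^{-1})$, while the risks of the other three estimators stay bounded away from zero.

### 3.3. A square-root law

The exponents in (3) cannot be pulled further apart.

**Theorem 5.** *For any $X$, $\mu$ and tuning rule of size $G$, put $R=E\,L(\hat\lambda,\hat\phi)+\log(2G)/n$. Then*

$$\min\{\eta,\ E\,L(\hat\lambda,0)\}\le C\log p\,\sqrt{\eta R}.$$

Both terms on the left are risks of the hybrid, at $\lambda=\infty$ and at $\hat\lambda$. Suppose that $\eta$ is bounded and $p$ grows polynomially. If deterministic parameters give the relaxed Lasso a risk $O(n^{-\gamma})$ with $\gamma\le1$, then the hybrid attains $O(n^{-\gamma/2}\log n)$. By (3), this is sharp for every $\gamma\in(0,1]$, up to a factor $\log^2n$.

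### 3.4. Logarithmic gains with the simplified estimator

Write $[\phi]=0$ for $\phi\le1/2$ and $[\phi]=1$ otherwise. For the simplified estimator, little is lost by rounding $\phi$.

**Theorem 6.** *For any $X$, $\mu$ and tuning rule of size $G$,*

$$E\,L(\hat\lambda,[\hat\phi])\le C\log p\cdot E\,\tilde L(\hat\lambda,\hat\phi)+\frac{C\log(2G)}{n}.$$

No bound on $\eta$ is needed. The factor $\log p$ is of the right order.

**Theorem 7.** *For $N\ge N_0$ and $n\ge2N+1$, there are a standardised design with $p=2N$, a vector $\beta$ and a deterministic $\lambda_0$ such that*

$$E\,\tilde L(\lambda_0,1/3)\le\frac Cn,\qquad E\inf_{\lambda>0,\ \phi\in\{0,1\}}L(\lambda,\phi)\ge\frac{c\log p}{n}.$$

The comparison of the two versions is therefore lopsided. By Theorem 6, the optimally tuned original is never worse than the simplified estimator by more than a factor $C\log p$ and an additive $C/n$. By Theorem 4, it can be better by a factor of order $n$.

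### 3.5. Choice of the grid

A polynomial gain over the hybrid requires polynomially small positive values of $\phi$.

**Theorem 8.** *In the setting of Theorem 5, suppose that $\hat\phi\in\{0\}\cup[\phi_0,1]$ for some $\phi_0\in(0,1]$. Then*

$$E\,L(\hat\lambda,0)\le C\log p\,(\log p+1/\phi_0)\,R .$$

In Theorem 4 with $k=1$, the gain is at least $c/(\phi_0\log p)$. The dependence on $\phi_0$ is thus sharp up to logarithmic factors.

## 4. Examples

### 4.1. A design on which every Lasso model is poor

Let $u_1,u_2,f,g_1,\dots,g_N,h_1,\dots,h_N$ be the standard basis of $\mathbb R^{2N+3}$. Put

$$T=4\sqrt{\log N},\qquad \lambda_1=NT,\qquad\lambda_2=2NT^2,$$

$$\delta=1/T,\qquad\rho=\sqrt{1/9-\delta^2},\qquad\kappa=\frac12-\frac1{4\lambda_1},\qquad\tau=\sqrt{1-2\kappa^2}.$$

Let $A$ be the matrix with the $2N+2$ linearly independent unit columns

$$u_1,\quad u_2,\quad v_j=\tfrac23(u_1+u_2)+\rho f+\delta g_j,\quad w_j=\kappa(u_1+u_2)+\tau h_j\qquad(1\le j\le N).$$

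Set $X=\sqrt n\,ZA$ and $\beta=n^{-1/2}(a,a,0,\dots,0)$, where $Z$ is an $n\times(2N+3)$ matrix.

For Theorem 4 with $k=1$, the matrix $Z$ has orthonormal columns. For general $k$, we use $k$ mutually orthogonal copies of this design and signal. For Theorem 3, the entries of $Z$ are independent $\mathcal N(0,1/n)$, so that $\Sigma=A^{\mathrm T}A$, and we take $a=\beta_0\sqrt n$ and $N=\lfloor a/(160\log a)\rfloor$. In all cases $a\ge5\lambda_2$.

The $v_j$ are perturbed copies of the irrelevant variable in the three-variable example of Zhao and Yu (2006), where the irrepresentable condition fails. The proof shows that a small penalty selects many of the $w_j$, while a large penalty selects many of the $v_j$ or loses a relevant variable.

The two kinds of error differ at the second stage. The $v_j$ are close to each other, so they can fit the noise in the directions $g_j$ only through large coefficients of opposite signs. Least squares uses such coefficients, whereas a small $\ell_1$-penalty suppresses them. The relaxed Lasso can therefore exclude the $w_j$ with a large first penalty and control the $v_j$ with a small second one.

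### 4.2. A design with a logarithmic gain

Let $u,g_1,\dots,g_N,h_1,\dots,h_N$ be orthonormal in $\mathbb R^n$. For Theorem 7, take the columns $u+g_j$ and $\sqrt2\,h_j$, each multiplied by $\sqrt{n/2}$. The first $N$ variables have pairwise correlation $1/2$, and the others are orthogonal noise variables. With $B=\sqrt{2\log N}$ and $m=10B$, let

$$\mu=\frac mN\sum_{j=1}^N(u+g_j).$$

Here the Lasso shrinks too much, and the hybrid overshoots because the selected variables are those with the largest noise. At $\phi=1/3$ and a suitable $\lambda$, the two biases cancel.

## 5. Conclusions

The value of the relaxation parameter depends on how the second stage is computed.

- *Solving the second Lasso:* For a bounded signal-to-noise ratio, interior values of $\phi$ can square the rate of both endpoints, and this is the limit up to logarithmic factors.
- *Averaging the endpoints:* The largest gain is of order $\log p$. Polynomial gains are lost when the test for sign changes is omitted.
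- *Choosing the grid:* A fixed number of equally spaced values of $\phi$ gains at most a factor of order $\log^2p$ over the hybrid. This suggests spacing $\phi$ geometrically near zero.

The examples are worst cases by construction, and we have not shown that cross-validation finds their best parameters. The general inequalities concern in-sample loss. The exact power of the logarithm in Theorem 5 remains open.

## 6. Proofs

### 6.1. Some useful lemmas

For given $(\lambda,\phi)$, write $\mathcal M=\mathcal M_\lambda$. Let $P$ be the orthogonal projection onto the span of the selected columns, and put $Q=I-P$. Let $\Pi$ be the projection onto the span of these columns and $\mu$. Define the errors

$$e=X\hat\beta^{\lambda,\phi}-\mu,\quad e_1=X\hat\beta^{\lambda}-\mu,\quad e_0=P\varepsilon-Q\mu,\quad\tilde e=\phi e_1+(1-\phi)e_0$$

of the relaxed Lasso, the Lasso, the hybrid and the simplified estimator. All four lie in the range of $\Pi$, and $Q$ maps each of them to $-Q\mu$. In particular, $\|Q\mu\|\le\min\{\|e\|,\|\tilde e\|\}$.

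#### 6.1.1. Size of the selected model

The first lemma is an exponential form of the identity $E|\mathcal M|=E\langle\varepsilon,e_1\rangle$ of Zou et al. (2007) and Tibshirani and Taylor (2012). A second-moment form is given by Bellec and Zhang (2021). The proof is the classical Gaussian change of variables (cf. Ramer, 1974).

**Lemma 9.** *For $t\in[0,1]$, let*

$$U(\lambda,t)=|\mathcal M|\log(1+t)-t\langle\varepsilon,e_1\rangle-\tfrac12t^2\|e_1\|^2 .$$

*If the random pair $(\hat\lambda,\hat t)$ takes values in a fixed set of at most $G$ points, then $U=U(\hat\lambda,\hat t)$ satisfies $EU_+\le\log(2G)$.*

**Proof.** Fix $(\lambda,t)$. The Lasso residual is the projection of $Y$ onto the convex set $\{\theta:\|X^{\mathrm T}\theta\|_\infty\le\lambda\}$ (Tibshirani and Taylor, 2012). Hence $\varepsilon\mapsto e_1$ is Lipschitz and monotone, and $F(\varepsilon)=\varepsilon+te_1$ is Lipschitz and injective.

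On each of the finitely many sets where $\mathcal M$ and the Lasso signs are constant, $e_1$ agrees with an affine map with linear part $P$. The Jacobian determinant of $F$ is therefore $(1+t)^{|\mathcal M|}$ almost everywhere. With $\varphi_n$ the standard Gaussian density, the change of variables formula gives

$$E\exp U(\lambda,t)=\int\varphi_n(F(\varepsilon))\,(1+t)^{|\mathcal M|}\,d\varepsilon\le1 .$$

Summing over the $G$ points gives $E\exp(U_+)\le1+G$. Jensen's inequality completes the proof. □

#### 6.1.2. Noise in the selected model

The next bound is the usual weighted union bound of model selection (Birgé and Massart, 2001). Put $\ell=4\log(2p)$, so that $1<\ell\le8\log p$.

**Lemma 10.** *For any random set $\mathcal M$, the variable $V=\|\Pi\varepsilon\|^2-\ell|\mathcal M|$ satisfies $EV_+\le6$.*

**Proof.** For a fixed set of size $j$, the rank of $\Pi$ is at most $j+1$, so $E\exp(\|\Pi\varepsilon\|^2/4)\le2^{(j+1)/2}$. Thus

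$$E\exp(V/4)\le\sum_{j\ge0}\binom pj2^{(j+1)/2}(2p)^{-j}\le\sqrt2\,\exp(1/\sqrt2)<3 .$$

Jensen's inequality gives $EV_+\le4\log4<6$. □

#### 6.1.3. Comparison of the two stages

**Lemma 11.** *The difference $d=e-e_1$ satisfies $\langle\varepsilon-e,d\rangle\ge\phi\|d\|^2$ and $\|d\|\le\|\mu\|+\|e\|$.*

**Proof.** For $\phi=1$ we have $d=0$, so let $\phi<1$. Put $b=\hat\beta^{\lambda,\phi}$ and $b'=\hat\beta^\lambda$, with residuals $r=\varepsilon-e$ and $r'=r+d$. Both vectors are supported on $\mathcal M$, so their optimality conditions give

$$\langle r,Xb\rangle=\phi\lambda\|b\|_1,\quad\langle r,Xb'\rangle\le\phi\lambda\|b'\|_1,\quad\langle r',Xb'\rangle=\lambda\|b'\|_1,\quad\langle r',Xb\rangle\le\lambda\|b\|_1 .$$

Consequently,

$$\langle r,d\rangle\ge\phi\lambda(\|b\|_1-\|b'\|_1)\ge\phi\langle r',d\rangle=\phi\langle r,d\rangle+\phi\|d\|^2 ,$$

which proves the first claim. Moreover, $\langle d,Xb'\rangle=\langle r'-r,Xb'\rangle\ge0$. Hence $\|d\|\le\|Xb'+d\|=\|\mu+e\|$. □

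### 6.2. Proof of Theorems 5 and 8

Fix $t\in(0,1]$ and evaluate all quantities at $(\lambda,\phi)=(\hat\lambda,\hat\phi)$. Since $\log(1+t)\ge t/2$, the definition of $U$ gives

$$\tfrac12|\mathcal M|\le\langle\varepsilon,e_1\rangle+\tfrac t2\|e_1\|^2+U_+/t .$$

By Lemma 11 and $e_1=e-d$,

$$\langle\varepsilon,e_1\rangle\le\|\Pi\varepsilon\|\|e\|+\|e\|\|d\|-\phi\|d\|^2,\qquad\tfrac t2\|e_1\|^2\le\tfrac12\|e\|^2+\|e\|\|d\|+\tfrac t2\|d\|^2 .$$

The products are bounded by

$$2\|e\|\|d\|\le\frac2t\|e\|^2+\frac t2\|d\|^2,\qquad\|\Pi\varepsilon\|\|e\|\le\frac{\|\Pi\varepsilon\|^2}{4\ell}+\ell\|e\|^2\le\frac{|\mathcal M|}4+\frac{V_+}{4\ell}+\ell\|e\|^2 .$$

Together these inequalities yield

$$\tfrac14|\mathcal M|\le(\ell+3/t)\|e\|^2+(t-\phi)\|d\|^2+U_+/t+V_+/(4\ell).$$

Since $\|e_0\|^2=\|Q\mu\|^2+\|P\varepsilon\|^2\le\|e\|^2+\ell|\mathcal M|+V_+$, it follows that

$$\|e_0\|^2\le(1+4\ell^2+12\ell/t)\|e\|^2+4\ell(t-\phi)\|d\|^2+4\ell U_+/t+2V_+ . \tag{4}$$

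For Theorem 8, take $t=\phi_0$. If $\hat\phi\ge\phi_0$, the term containing $d$ can be dropped from (4). If $\hat\phi=0$, then $e_0=e$, and (4) again holds without that term. Taking expectations and using Lemmas 9 and 10 proves the theorem.

For Theorem 5, suppose first that $\ell^2R\ge\eta$. Then $\eta\le\ell\sqrt{\eta R}$, as required. Otherwise take $t=\sqrt{R/\eta}<1/\ell$. By Lemma 11, $E\|d\|^2\le2n\eta+2nR\le4n\eta$. Taking expectations in (4) gives

$$E\,L(\hat\lambda,0)\le C(\ell^2R+\ell R/t+\ell t\eta)\le3C\ell\sqrt{\eta R}.\qquad□$$

### 6.3. Proof of Theorem 6

Evaluate all quantities at $(\lambda,\phi)=(\hat\lambda,\hat\phi)$, and use Lemma 9 with $\hat t=\hat\phi/2$. The definition of $U$ gives

$$\phi\langle\varepsilon,e_1\rangle\ge\tfrac12\phi|\mathcal M|-\tfrac14\phi^2\|e_1\|^2-2U_+ .$$

From $e_0=P\varepsilon-Q\mu$ and $Pe_1=e_1+Q\mu$, we obtain

$$\langle e_0,e_1\rangle=\langle\varepsilon,e_1\rangle+\langle\varepsilon,Q\mu\rangle+\|Q\mu\|^2 .$$

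The vector $Q\mu$ lies in the range of $\Pi$, so

$$|\langle\varepsilon,Q\mu\rangle|\le\|\Pi\varepsilon\|\|\tilde e\|\le\frac{|\mathcal M|}2+\frac{V_+}{2\ell}+\frac\ell2\|\tilde e\|^2 .$$

When these three displays are combined, the model size cancels:

$$\phi\langle e_0,e_1\rangle\ge-\tfrac14\phi^2\|e_1\|^2-2U_+-\frac{V_+}{2\ell}-\frac\ell2\|\tilde e\|^2 .$$

Insert this into $\|\tilde e\|^2=(1-\phi)^2\|e_0\|^2+\phi^2\|e_1\|^2+2(1-\phi)\phi\langle e_0,e_1\rangle$. The result is

$$(1-\phi)^2\|e_0\|^2+\tfrac12\phi^2\|e_1\|^2\le(1+\ell)\|\tilde e\|^2+4U_++V_+/\ell .$$

The left side is at least $\|e_{[\phi]}\|^2/8$. Taking expectations and using Lemmas 9 and 10 completes the proof. □

### 6.4. Proof of Theorems 3 and 4

We use the design of Section 4.1. On orthogonal copies, all estimators decouple and their losses add. An infimum of a sum is at least the sum of the infima, so it suffices to treat $k=1$. We take $N$ large. In particular, $\rho^2\ge1/12$ and $1/2<\tau\le1$.

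Multiply coefficients by $\sqrt n$ and divide penalties by $\sqrt n$. The design becomes $ZA$, and the true coefficient vector becomes $b^\star=(a,a,0,\dots,0)$. For a coefficient vector $b$, put $x=A(b-b^\star)$. In both theorems the loss of $b$ is $\|x\|^2/n$.

Let $\Gamma=Z^{\mathrm T}Z$ and $\xi=Z^{\mathrm T}\varepsilon$. The inner products of the columns with the residual are

$$A^{\mathrm T}(\xi-\Gamma x)=A^{\mathrm T}(\zeta-x),\qquad\text{where }\zeta=\xi-(\Gamma-I)x. \tag{5}$$

For the fixed design, $\zeta=\xi$. Coordinates are written as $x(u_i)$, $x(f)$, $x(g_j)$ and $x(h_j)$.

#### 6.4.1. Which variables are selected?

**Lemma 12.** *Let $\zeta$ be any vector with $\|\zeta\|_\infty\le T$ and $\sum_j\zeta(g_j)_+<N$. Suppose that $A^{\mathrm T}(\zeta-x)\in\lambda\,\partial\|b\|_1$.*

(a) *If $\lambda\le\lambda_2$, the coefficients of $u_1$ and $u_2$ are positive.*

(b) *If $\lambda\ge\lambda_2$, no $w_j$ is selected.*

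(c) *If $\lambda\le\lambda_1$, every $w_j$ with $\zeta(h_j)>1$ has a positive coefficient.*

(d) *If $\lambda\ge\lambda_1$ and both $u_1$ and $u_2$ are selected, every $v_j$ with $\zeta(g_j)>1$ has a positive coefficient.*

**Proof.** Denote the coefficients of $u_i,v_j,w_j$ by $\alpha_i,b_j,b_j'$, and put $s=\sum_jb_j$ and $s'=\sum_jb_j'$. The vector $r=\zeta-x$ has coordinates

$$r(u_i)=\zeta(u_i)+a-\alpha_i-\tfrac23s-\kappa s',\qquad r(f)=\zeta(f)-\rho s,$$

$$r(g_j)=\zeta(g_j)-\delta b_j,\qquad r(h_j)=\zeta(h_j)-\tau b_j' .$$

Let $\omega=r(u_1)+r(u_2)$. Then $|\omega|\le2\lambda$, and $\omega=2\lambda$ if $\alpha_1,\alpha_2>0$.

(b) If $b_j'\neq0$, the condition $\langle w_j,r\rangle=\lambda\,\mathrm{sign}(b'_j)$ implies

$$\tau^2|b_j'|\le\tau T-(1-2\kappa)\lambda=\tau T-\lambda/(2\lambda_1).$$

This is impossible for $\lambda\ge\lambda_2$. For every $\lambda$, it also shows that $\kappa|s'|\le NT$.

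(a) If $s>0$, then some $b_j>0$, and

$$\lambda=\langle v_j,r\rangle\le\tfrac43\lambda+T/3-\rho^2s+1 .$$

So in every case $s\le4\lambda+4T+12\le5\lambda_2$. The formula for $r(u_i)$ and the bound $a\ge5\lambda_2$ now give

$$\alpha_i\ge a-T-\lambda_2-\tfrac{10}3\lambda_2-NT>0 .$$

(c) By (a), $\omega=2\lambda$. The condition $\langle w_j,r\rangle\le\lambda$ gives $\tau^2b'_j\ge\tau\zeta(h_j)-\lambda/(2\lambda_1)>\tau-1/2>0$.

(d) We first show that $s\ge\lambda$. If $\alpha_1,\alpha_2>0$, averaging $\langle v_j,r\rangle\le\lambda$ over $j$ gives

$$(\rho^2+\delta^2/N)\,s\ge\lambda/3-T/3-1\ge\lambda/9 ,$$

and $\rho^2+\delta^2/N\le1/9$. If some $\alpha_i<0$, then $s'=0$ by (a) and (b), and $r(u_i)=-\lambda$. In this case $\frac23s\ge a-T+\lambda\ge\lambda$.

Put $\theta=(\lambda-\frac23\omega-\rho\,r(f))/\delta$. The condition for $v_j$ implies $\zeta(g_j)-\delta b_j\le\theta$, with equality if $b_j>0$. If $\theta\ge0$, then $\delta b_j\le\zeta(g_j)_+$ for all $j$, which gives the contradiction $N=\delta\lambda_1\le\delta s<N$. Hence $\theta<0$, and $\delta b_j>\zeta(g_j)$ for all $j$. □

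#### 6.4.2. An event of high probability

Put $c_0=10^{-5}$. Let $\Omega$ be the event on which the following three statements hold.

1. We have $\|\xi\|_\infty\le3T/4$ and $\sum_j\xi(g_j)_+\le N/2$.
2. Each of the families $(\xi(g_j))_j$ and $(\xi(h_j))_j$ has at least $c_0N$ members in $[2,3]$ and at least $c_0N$ members in $[4,\infty)$.
3. The eigenvalues of $\Gamma$ lie in $[1/2,2]$. For every $\lambda$, the vector $\zeta$ in (5) belonging to the Lasso solution satisfies $\|\zeta-\xi\|_\infty\le T/4$ and $\|\zeta-\xi\|^2\le c_0N/2$.

For the fixed design, $\xi$ is standard Gaussian and statement 3 is trivial. The positive part of a standard Gaussian variable has mean below $0.4$, and both intervals in statement 2 have probability above $3c_0$. A union bound and Chernoff bounds give $P(\Omega^c)\le CN^{-7/2}$.

For the random design, $\xi$ is $\mathcal N(0,n^{-1}\|\varepsilon\|^2I)$ given $\varepsilon$, and $\|\varepsilon\|^2/n\to1$ in probability. Statements 1 and 2 therefore hold with probability tending to one. So do the bounds

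$$\|\Gamma-I\|_{\mathrm{op}}\le C\sqrt{N/n},\qquad\max_{i,j}|(\Gamma-I)_{ij}|\le C\sqrt{(\log N)/n}. \tag{6}$$

The first holds because all singular values of $Z$ are within $(\sqrt{2N+3}+t)/\sqrt n$ of one, with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). The second follows from Bernstein's inequality and a union bound.

We deduce statement 3 from (6) and statement 1. The eigenvalue bound is immediate. Let $b^\circ$ be the least-squares estimator on all columns, with error $x^\circ$. The normal equations give $\langle x^\circ,\Gamma x^\circ\rangle=\langle\xi,x^\circ\rangle$, so $\|x^\circ\|\le2\|\xi\|\le CT\sqrt N$.

The coefficients of $v_j$ and $w_j$ in $b^\circ$ are $x^\circ(g_j)/\delta$ and $x^\circ(h_j)/\tau$. If $s$ and $s'$ are their respective sums, the coefficient of $u_i$ is $a+x^\circ(u_i)-\frac23s-\kappa s'$. Hence

$$\|b^\circ\|_1\le2a+CT\sqrt N\,\|x^\circ\|\le2a+CNT^2\le Ca .$$

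Comparing objective values shows that every Lasso solution has $\|b\|_1\le\|b^\circ\|_1$. The columns of $A$ have $\ell_1$-norm at most 2, so $\|x\|\le\|x\|_1\le Ca=C\beta_0\sqrt n$. By (6),

$$\|\zeta-\xi\|_\infty\le C\beta_0T,\qquad\|\zeta-\xi\|\le C\beta_0\sqrt N ,$$

where $C$ does not depend on $\beta_0$. Choosing $\beta_0$ small gives statement 3. Thus $P(\Omega)\to1$.

On $\Omega$, we have $\|\zeta\|_\infty\le T$ and $\sum_j\zeta(g_j)_+\le N/2+N\sqrt{c_0/2}<N$. Lemma 12 therefore applies to the Lasso solution at every $\lambda$.

#### 6.4.3. Loss of the simplified estimator

Work on $\Omega$, fix any $(\lambda,\phi)$, and let $\tilde x$ be the error of the simplified estimator.

Suppose that some $u_i$ is not selected. By Lemma 12(a) and (b), no $w_j$ is selected. If $\tilde s$ is the sum of the coefficients of the $v_j$, then $\tilde x(u_i)=\frac23\tilde s-a$ and $\tilde x(f)=\rho\tilde s$. Hence

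$$a=\frac2{3\rho}\tilde x(f)-\tilde x(u_i)\le3\|\tilde x\|,$$

and $\|\tilde x\|^2\ge N$.

Suppose next that $u_1$ and $u_2$ are selected and $\lambda\ge\lambda_1$. Let $J=\{j:\zeta(g_j)>1\}$. At most $c_0N/2$ coordinates of $\zeta-\xi$ have absolute value one or more. So $J$ contains at least $c_0N/2$ indices with $\xi(g_j)\in[2,3]$, and at least $c_0N/2$ with $\xi(g_j)\ge4$.

By Lemma 12(d) and (2), $\langle v_j,\xi-\Gamma\tilde x\rangle=\phi\lambda$ for all $j\in J$. Since $v_j-v_{j'}=\delta(g_j-g_{j'})$, the coordinate $(\xi-\Gamma\tilde x)(g_j)$ has a common value $\tilde\theta$ on $J$. This value is at distance at least $1/2$ from one of the two intervals. Therefore

$$4\|\tilde x\|^2\ge\|\Gamma\tilde x\|^2\ge\sum_{j\in J}(\xi(g_j)-\tilde\theta)^2\ge c_0N/8 .$$

For $\lambda\le\lambda_1$, the same argument applies to $w_j$ and $h_j$, by Lemma 12(c). Thus $\inf_{\lambda,\phi}\tilde L(\lambda,\phi)\ge c_0N/(32n)$ on $\Omega$. This proves the lower bounds of both theorems.

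#### 6.4.4. Loss of the relaxed Lasso

Take $\lambda=\lambda_2$ and $\phi=1/\lambda_2=1/(32N\log N)$, so that the second penalty equals one. On $\Omega$, the selected set contains $u_1$ and $u_2$ and none of the $w_j$.

We use a standard subgradient argument (see e.g. Oymak and Hassibi, 2016). Let $\vartheta$ agree with $\xi$, except that $\vartheta(u_1)=\vartheta(u_2)=1$ and $\vartheta(f)=-4/(3\rho)$. Then

$$\langle u_i,\vartheta\rangle=1,\qquad\langle v_j,\vartheta\rangle=\delta\,\xi(g_j)\in[-1,1].$$

On the selected coordinates, $A^{\mathrm T}\vartheta$ is thus a subgradient of the $\ell_1$-norm at $b^\star$. On the same coordinates, $A^{\mathrm T}(\xi-\Gamma x)$ is a subgradient at the relaxed solution, whose error is $x$. Monotonicity of the subdifferential gives $\langle\xi-\Gamma x-\vartheta,x\rangle\ge0$. Hence $\|x\|\le2\|\xi-\vartheta\|$ on $\Omega$.

In both designs the coordinates of $\xi$ have mean zero and variance one, so

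$$E\|\xi-\vartheta\|^2=5+16/(9\rho^2)<27 .$$

This completes the proof of Theorem 3.

For the fixed design, comparison with the zero vector in (1) always gives $\|x\|\le\sqrt2\,a+2\|\xi\|$. By $a\le N^{3/2}$ and the Cauchy–Schwarz inequality,

$$E(\|x\|^21_{\Omega^c})\le C(N^3N^{-7/2}+N\cdot N^{-7/4})\le C,$$

which completes the proof of Theorem 4. □

### 6.5. Proof of Theorem 7

Rescale the design of Section 4.2 so that its columns are $u+g_j$ and $\sqrt2\,h_j$, and take $N$ large. Let $z,\xi_j,\xi_j'$ be the coordinates of $\varepsilon$ along $u,g_j,h_j$, and put $y_j=\xi_j+m/N$.

The two blocks decouple. Along $h_j$, the Lasso and the hybrid are soft- and hard-thresholding of $\xi'_j$ at $\lambda/\sqrt2$. Let $b_j$ be the Lasso coefficient of $u+g_j$, and put $s=\sum_jb_j$ and $r=m+z-s$. The optimality conditions are $r+y_j-b_j\in\lambda\,\partial|b_j|$.

Suppose that $\lambda>\max_j|y_j|$ and $m+z>0$. A negative $b_j$ would force $r<0$ and hence $s>0$. Some other coefficient would then be positive, which forces $r>0$. So no coefficient is negative. With $\theta=\lambda-r-m/N$, we obtain

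$$b_j=(\xi_j-\theta)_+,\qquad s=m+z-\lambda+\theta+m/N. \tag{7}$$

*The endpoints.* With probability tending to one, $|z|\le B/100$ and each of $\max_j\xi_j$, $\max_j|\xi_j|$ and $\max_j\xi_j'$ lies in $[0.99B,1.01B]$. Work on this event.

If $\lambda\le4B/3$, then $\lambda/\sqrt2<0.95B$, so both endpoints have an error of at least $0.04B$ along some $h_j$. If $\lambda>4B/3$, then (7) holds. When no variable of the first block is selected, both errors have norm at least $m$.

Otherwise the index $j$ of the largest $\xi_j$ is selected. Then $r\ge\lambda-y_j\ge0.3B$, so the Lasso error along $u$ is $z-r\le-B/4$. The normal equation for the hybrid gives $\langle u+g_j,e_0\rangle=z+\xi_j\ge0.98B$. In all cases both squared errors are at least $cB^2$, which proves the lower bound.

*The interior point.* Take $\lambda=3B$ and $\phi=1/3$. Let $\psi(t)=E(\xi_1-t)_+$, and define $t_0$ by $N\psi(t_0)=40B$. We have $N\psi(B)\le1$ and

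$$N\psi(B-1)\ge\tfrac12NP(\xi_1>B-\tfrac12)\ge c\exp(B/2)/B ,$$

so $B-1\le t_0\le B$. Put

$$S_1=\sum_j(\xi_j-t_0)_+,\qquad S_2=\sum_j(\xi_j-t_0)_+^2 .$$

Gaussian integration by parts gives $t_0E(\xi_1-t_0)_+^2\le E\{\xi_1(\xi_1-t_0)_+^2\}=2\psi(t_0)$. Hence $ES_2\le90$.

A sum of independent non-negative variables $W_j$ falls below its mean by $y$ or more with probability at most $\exp\{-y^2/(2\sum_jEW_j^2)\}$ (Maurer, 2003). Thus

$$P(S_1\le12B)\le\exp\{-(28B)^2/180\}\le N^{-8}.$$

Let $\Omega'$ be the event that $S_1>12B$ and that all of $|z|,|\xi_j|,|\xi_j'|$ are at most $2B$. Its complement has probability at most $CN^{-3}$.

On $\Omega'$, no variable of the second block is selected, and (7) holds with $s=7B+z+\theta+m/N$. If $\theta\le t_0$, we would have both $s\ge S_1>12B$ and $s\le10B+m/N$. Hence $\theta>t_0$ and $s\ge5B$.

Let $D\ge1$ be the number of selected variables. Since $\theta<\max_j\xi_j$ and $s^2\le D\sum_jb_j^2$,

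$$0<\theta-t_0\le\sqrt{S_2},\qquad\sum_jb_j^2\le S_2,\qquad D\ge25B^2/S_2 .$$

By (2), the simplified estimator has selected coefficients $\tilde b_j=b_j+\Delta$, where $\Delta=2B/(D+1)$. We have $D\Delta^2\le4B^2/D\le S_2$, and therefore $\sum_j\tilde b_j^2\le4S_2$. The squared errors along the $g_j$ sum to at most $8S_2+2m^2/N$.

By (2) again, the residual along $u$ is $\tilde r=B-\theta-m/N+\Delta$, so $|\tilde r|\le2+2\sqrt{S_2}$. The error along $u$ is $z-\tilde r$. Thus $\|\tilde e\|^2\le C(1+z^2+S_2)$ on $\Omega'$, and this bound has expectation at most $C$.

Finally, let $\varepsilon'$ be the projection of $\varepsilon$ onto the span of $u$, the $g_j$ and the $h_j$. Comparison with the zero vector shows that $\|e_0\|$ and $\|e_1\|$, and hence $\|\tilde e\|$, never exceed $\|\mu\|+2\|\varepsilon'\|$. By the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes at most $CN\cdot N^{-3/2}$ to $E\|\tilde e\|^2$. This completes the proof. □
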